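# Towards the Label Threshold of Approximately Identifiable Domain Translation: A Percolation Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised domain translation (UDT) learns a map between two domains from unpaired data. Matching the two data distributions determines this map only up to a measure-preserving automorphism (MPA). Shrestha and Fu proposed matching $I$ label-conditional distributions instead. Their robustness bound suggests that the remaining error is proportional to the scale on which the conditionals differ. We ask whether finer labels can make up for too few labels.

For a Gaussian-process annotator with correlation length $\ell$ on $d$-dimensional data, we prove an all-or-nothing transition at $I=(1+o(1))d$. If $I\ge d$, every solution has root-mean-square error $O(\ell)$, although $d$ labels do not give exact identifiability. If $I\le d-C\sqrt{d\log d}$, the labels eliminate essentially nothing. As $\ell\to0$, every solution of the label-free problem, however misaligned, is approximated by exact solutions of the labelled problem outside a fraction $e^{-d}$ of the data. No dimension count explains this, since two designed labels achieve error $O(\ell)$ in every dimension. The cause is that almost all the data lies on giant connected pieces of the level sets of the label posterior.

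## 1 Introduction

UDT seeks a content-preserving map $g^\star$ between two domains, such as sketches and photos, without paired samples. CycleGAN (Zhu et al., 2017) looks for an invertible map carrying one data distribution to the other. Composing $g^\star$ with an MPA of the source gives another such map, which may scramble content (Galanti et al., 2018; Moriakov et al., 2020). Shrestha & Fu (2024) proposed a remedy called DIMENSION. Each sample receives one of $I$ labels shared by the domains, and all $I$ conditional distributions are matched.

**Challenge - Fewer Labels than Dimensions.** Their image experiments use at most ten labels. With so few, some MPAs typically survive, and what matters is how large the survivors are. Their robust identifiability theorem suggests an optimistic answer: if the conditionals differ on all scales above $r$, the error is $O(r)$ in any dimension. This raises a question that appears not to have been asked:

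> *Can finer labels make up for too few labels?*

Their theorem does not settle it, because its hypothesis cannot hold for densities on $\mathbb R^d$ with $d\ge2$ (Fact 1). Nor does counting dimensions, because two designed labels can make the error arbitrarily small (Fact 2). We answer it for random labels.

**Contributions.**

- **Collapse Below the Threshold.** For $I\le d-C\sqrt{d\log d}$, the solutions of DIMENSION become dense among those of CycleGAN as the labels get finer, up to an error $e^{-d}$ (Theorem 1). A similar statement holds for any annotator that reads at most $d/2$ random features (Theorem 3).
- **Recovery at the Threshold.** For $I\ge d$, all solutions have error $O(\ell)$ (Theorem 2). At $I=d$ this is a robustness guarantee in a regime where exact identifiability fails.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $g_\#$ for push-forward. The data law is $\mathbb P_x$. The symbols $\Pr$ and $\mathbb E$, and "a.s.", refer to the random annotator. Constants $c,C,C_0$ are absolute, and $C_d$ depends only on $d$.

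## 2 Preliminaries

**Assumption 1.** The source domain is $\mathbb R^d$ with $d\ge2$, and $\mathbb P_x$ has a positive real-analytic density $p$, for example a Gaussian mixture. The target is $y=g^\star(x)$, where $g^\star$ is an $L$-Lipschitz homeomorphism onto $\mathcal Y\subseteq\mathbb R^D$. Corresponding samples share a label $u\in\{u_1,\dots,u_I\}$.

**Solution Sets.** Cycle consistency makes continuous optimal solutions homeomorphisms. Among homeomorphisms $g:\mathbb R^d\to\mathcal Y$, the solutions of CycleGAN and DIMENSION are, respectively,
$$\mathcal S_{\rm cyc}=\{g: g_\#\mathbb P_x=\mathbb P_y\},\qquad \mathcal S=\{g: g_\#\mathbb P_{x|u_i}=\mathbb P_{y|u_i}\ \text{for all } i\}$$
(Shrestha & Fu, 2024, Lemma 1). Let $\eta_i(x)$ be the posterior probability of $u_i$ given $x$. Then $g^\star\circ h\in\mathcal S$ exactly when the homeomorphism $h$ preserves $\mathbb P_x$ and $\eta\circ h=\eta$ a.e. Such an $h$ is an *admissible MPA*. We compare translations by
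$$\Delta(g,g')=\int\min\{1,|g-g'|\}\,d\mathbb P_x .$$

**Robustness and Designed Labels.** A pair of conditionals satisfies the *relaxed sufficiently diverse condition* ($r$-SDC) if any two disjoint connected open sets that have equal mass under each of the two conditionals have diameter at most $r$. Theorem 2 of Shrestha & Fu bounds the error by $2rL$ under this condition.

**Fact 1.** Under Assumption 1, the $r$-SDC fails for every finite $r$.

*Proof.* By the ham sandwich theorem, some hyperplane bisects both conditionals. Take its two open half-spaces. ∎

The conclusion of their theorem can nevertheless be achieved.

**Fact 2.** For every $\ell>0$ there is a smooth posterior with $I=2$ such that $\sup_x|\hat g(x)-g^\star(x)|\le L\sqrt d\,\ell$ for all $\hat g\in\mathcal S$.

*Proof.* Let $\eta_1=1/2$ on the walls of a cubic grid of mesh $\ell$. Let $\eta_1>1/2$ inside the cells, with a different maximum in each cell. An admissible MPA permutes the components of $\{\eta_1>1/2\}$ and preserves their maxima. So it maps each cell to itself. ∎

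To see what happens without such design, we draw the annotator at random.

**Assumption 2.** Let $G=(G_1,\dots,G_I)$ consist of independent centred Gaussian fields on $\mathbb R^d$ with covariance $e^{-|z-z'|^2/2}$. The posterior is
$$\eta_i(x)=\frac{G_i(x/\ell)^2}{|G(x/\ell)|^2}.$$
We write $\mathcal S_\ell$ for the resulting solution set $\mathcal S$.

This is the posterior obtained when the class intensities are independent squared Gaussian processes (McCullagh & Møller, 2006). At each point it has the Dirichlet$(\frac12,\dots,\frac12)$ law. Decreasing $\ell$ therefore makes the labels finer without making them noisier.

## 3 Approximate Identifiability via Percolation

**Intuition - Moving Along Level Sets.** Put $\Phi=G/|G|$. For a unit vector $a$, call $M_a=\Phi^{-1}(a)$ a *page*, and call it *regular* if $a$ is a regular value of $\Phi$. Regular pages have dimension $d-I+1$, and the posterior is constant on $\ell M_a$. Thus the labels cannot detect motion inside a page. If the components of the pages are bounded, such motion has size about $\ell$. If they spread through space, it can have any size.

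The first lemma says that connectivity is the only constraint on this motion.

**Lemma 1 (Rearrangement).** Let $U\subseteq\mathbb R^d$ be open with $\mathbb P_x(U)=1$. Let $F$ be a smooth submersion from $U$ to a Riemannian manifold of dimension at most $d-2$. Write $\mathbb P_x=\int\pi_a\,da$ by the coarea formula, with $\pi_a$ carried by $F^{-1}(a)$. Let $\mathcal H$ be the group of compactly supported diffeomorphisms of $U$ that preserve $\mathbb P_x$ and $F$.

(i) $\mathcal H$ can move any point to any other point in the same component of a fiber.

(ii) Let $(A_j)_{j\le J}$ and $(B_j)_{j\le J}$ each be a family of disjoint Borel sets. Then
$$\sup_{h\in\mathcal H}\sum_j\mathbb P_x(A_j\cap h^{-1}B_j)\ \ge\ \int\sum_{\mathcal C}\sum_j\min\{\pi_a(A_j\cap\mathcal C),\,\pi_a(B_j\cap\mathcal C)\}\,da,$$
where $\mathcal C$ runs over the components of $F^{-1}(a)$.

The second lemma says that the component through a typical point passes near every other typical point.

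**Lemma 2 (Space-Filling Components).** Let $G$ consist of $k$ independent fields as in Assumption 2, with $m:=d-k\ge C_0\sqrt{d\log d}$. There is a random set $\mathcal O\subseteq\mathbb R^d$, depending on $G$ in a translation-equivariant way, with $\Pr[0\notin\mathcal O]\le e^{-d}$, for which the following holds a.s.

Let $M$ be a regular page, or a regular level set $\{G=b\}$ with $|b|\le1.4\sqrt m$. Only finitely many components of $M$ meet $\mathcal O$, and each of them is at distance at most $d^2$ from *every* point of $\mathcal O$.

**Identifiability Characterization.** The two lemmas lead to the main result.

**Theorem 1 (Collapse).** Suppose Assumptions 1 and 2 hold and $2\le I\le d-C_0\sqrt{d\log d}$.

(a) Almost surely, every $g\in\mathcal S_{\rm cyc}$ satisfies
$$\limsup_{\ell\to0}\ \inf_{\hat g\in\mathcal S_\ell}\Delta(\hat g,g)\le e^{-d}.$$

(b) Fix any $\ell>0$ and $x,x'\in\mathbb R^d$. With probability at least $1-2e^{-d}$, some $\hat g\in\mathcal S_\ell$ satisfies $|\hat g(x)-g^\star(x')|\le 2Ld^2\ell$.

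For standard Gaussian data, part (a) applies to $g(x)=g^\star(Rx)$ for every orthogonal matrix $R$. This includes the reflection that DIMENSION was introduced to remove. Part (b) is non-asymptotic. It says that an exact solution can send a given sample close to the translation of any other.

The collapse is not merely an effect of rapid oscillation. With slightly more labels, the same limit gives recovery.

**Theorem 2 (Recovery).** Suppose Assumptions 1 and 2 hold and $I\ge d$. For each $\ell>0$ there is a random variable $W$ with $\mathbb EW\le C_d$ such that, a.s.,
$$\int|\hat g-g^\star|^2\,d\mathbb P_x\le W L^2\ell^2\qquad\text{for all }\hat g\in\mathcal S_\ell .$$
If $I=d$, then $\mathcal S_\ell\ne\{g^\star\}$ a.s.

**Towards More General Annotators.** With at most $d/2$ fields, the form of the posterior is irrelevant.

**Theorem 3 (Arbitrary Links).** Suppose Assumption 1 holds and $d$ exceeds an absolute constant. Let $G$ consist of $k\le d/2$ fields as in Assumption 2. Let $\eta(x)=\Psi(G(x/\ell))$, where $\Psi$ is any Borel map into the probability simplex of any finite label set. Then Theorem 1(a) holds with $2e^{-d/25}$ in place of $e^{-d}$.

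This covers softmax posteriors and hard attributes obtained by thresholding.

## 4 Related Works

Galanti et al. (2018) and Moriakov et al. (2020) identified MPAs as the obstacle to UDT. Shrestha & Fu (2024) introduced admissible MPAs and the robustness question studied here. Botvinick-Greenhouse & Yang (2026) proved that $2d+2$ generic densities determine a diffeomorphism of a compact $d$-manifold. Shrestha et al. (2026) and Syrota et al. (2026) obtain identifiability by imposing structure on the translation. These uniqueness results do not describe the solution set when uniqueness fails. To our knowledge, Theorems 1 and 2 give the first threshold for approximate identifiability.

The link between incompressible transport and percolation of level sets is classical in physics (Isichenko, 1992). For one field with our covariance, Duminil-Copin et al. (2023) proved that the zero set has an unbounded component when $d\ge3$, and Severo (2022) proved its uniqueness. An unbounded component alone would not give Theorem 1. We need finitely many components to carry nearly all the mass, in codimension close to $d$.

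Our proofs borrow several ideas. The rarity of critical points of extreme index, with probability $e^{-cm^2}$, was used by Gayet & Welschinger (2016) to study random hypersurfaces. Exchanging cubes by smooth half-turns follows Brenier & Gangbo (2003). The matching step in Lemma 1 is the exhaustion argument of Dye (1959).

## 5 Conclusion

For a random annotator, finer labels do not replace missing labels. With $d$ labels, refinement drives every solution to the true translation. With $C_0\sqrt{d\log d}$ fewer, essentially every misalignment allowed by CycleGAN survives. Two designed labels succeed because they cut space into cells that can be told apart.

**Limitations.** We do not resolve the window $d-C_0\sqrt{d\log d}<I<d$. The constant $C_0$ is large and not optimized, so Theorem 1 concerns high dimensions. The proofs use the squared-exponential covariance and concern population distributions, and we report no experiments. As in Shrestha & Fu's robustness theorem, no Lipschitz bound is imposed on $\hat g$. Such a bound could exclude the solutions we construct.

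---

# Supplementary Material

## A Preliminaries

### A.1 Cited Results

We use the semicircle law, the Hoffman–Wielandt inequality, Gaussian concentration, and the Dudley and Borell–TIS inequalities (for the last two see Adler & Taylor, 2007). We also use four further results.

**(T1)** (Chen et al., 2015, Theorem 1.) Let $\xi_1,\dots,\xi_n$ be standard Gaussian vectors that are jointly Gaussian with covariance at most $2\,\mathrm{Id}$. Then $\Pr[\xi_j\in E_j\ \forall j]\le\prod_j\Pr[\xi_j\in E_j]^{1/2}$ for Borel sets $E_j$.

**(T2)** (Daley & Vere-Jones, 2008, §12.2.) Let $\xi$ be a stationary random measure on $\mathbb R^d$ with finite intensity. Almost surely there is a number $\kappa$, its *density*, such that $\ell^d\int f(\ell z)\,d\xi(z)\to\kappa\int f$ as $\ell\to0$, for all bounded, compactly supported, a.e. continuous Borel $f$. If $\xi$ is ergodic, $\kappa$ equals the intensity. This form follows by applying the ergodic theorem to boxes with a corner at the origin and taking differences.

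**(T3)** (Phragmén–Brouwer property; Wilder, 1949, Chapter II.) If a closed subset of $\mathbb R^d$ separates two points, then so does one of its components.

**(T4)** (Kittrell & Tsankov, 2010, Theorem 4.7.) Let $\Gamma$ be a countable group of measure-preserving bijections of a standard probability space. Its *full group* $[\Gamma]$ consists of the measure-preserving bijections that keep a.e. point in its $\Gamma$-orbit. If subgroups $\Gamma_1,\Gamma_2,\dots$ generate $\Gamma$, then the groups $[\Gamma_n]$ generate a dense subgroup of $[\Gamma]$. Here the distance between two maps is the measure of the set where they differ.

### A.2 Properties of the Fields

Let $G$ have $k\le d$ components. It is smooth, stationary and ergodic. For $\lambda\in\mathbb R^k$ put
$$H_\lambda=D^2(\lambda\cdot G)+(\lambda\cdot G)\,\mathrm{Id}.$$

**Derivatives.** Differentiating the covariance shows that $DG(z)$ is a standard Gaussian $k\times d$ matrix, independent of the matrices $H_\lambda(z)$. The $H_{e_i}(z)$ are independent GOE matrices, with variance $1$ off the diagonal and $2$ on it. Partial derivatives of order at most three at $z$ and $z'$ have covariance at most $Ce^{-|z-z'|^2/4}$ in absolute value.

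**Regularity.** Write $G=G(0)e^{-|z|^2/2}+G'$, where $G'$ is independent of $G(0)$. Sard's theorem for $-e^{|z|^2/2}G'$ shows that $0$ is a.s. a regular value of $G$. Put $Z=G^{-1}(0)$. For a regular page, $M_a\cup Z$ is then a closed subset of $\mathbb R^d$ and a manifold with boundary $Z$. Its components are the closures of the components of $M_a$.

**Coarea.** At each fixed point $\Phi$ is a.s. a submersion, so it is a submersion on an open set of full measure. Almost every page is regular by Sard's theorem. Hence Lebesgue measure equals $\int\nu_a\,da$, where $\nu_a$ is surface measure on $M_a$ divided by the normal Jacobian of $\Phi$. In particular,
$$\int\mathbb E\,\nu_a([0,1]^d)\,da=1. \tag{1}$$
Let $G^a$ be the projection of $G$ onto $a^\perp$. On $M_a$ we have $D\Phi=DG^a/(a\cdot G)$. Therefore
$$\nu_a=(a\cdot G)_+^{\,k-1}\,\gamma_a, \tag{2}$$
where $\gamma_a$ is a measure on $\{G^a=0\}$ determined by $G^a$ alone. We interchange "a.s." and "for a.e. $a$" by Fubini's theorem.

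## B Proof of Lemmas

### B.1 Proof of Lemma 1

**Step 1: Charts.** Near any point of $U$, choose coordinates in which $F$ is the projection onto the last coordinates. Call the others *fiber coordinates*; there are at least two. Replace the first coordinate by the integral of the density along it. Now $\mathbb P_x$ is Lebesgue measure, and $\pi_a$ is a multiple of Lebesgue measure on each slice. Cover $U$ by the interiors of countably many closed coordinate cubes in such charts.

For fiber coordinates $i\ne j$ and smooth compactly supported $\psi$, the flow of $\partial_j\psi\,e_i-\partial_i\psi\,e_j$ lies in $\mathcal H$. Taking $\psi=x_j$ near a point shows that $\mathcal H$-orbits are open in the fibers. This proves (i).

**Step 2: Swaps.** Let $\overline{\mathcal H}$ be the closure of $\mathcal H$, for convergence in measure, in the group of all $\mathbb P_x$-preserving bijections. It is a group, and the sum on the left of (ii) is continuous on it.

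Consider the half-turn of a coordinate box in the $(i,j)$-plane, extended by the identity. We claim it lies in $\overline{\mathcal H}$. Centre the box at $0$. Take a planar norm $N$, smooth away from $0$, whose unit ball lies in the cross-section and nearly fills it. The flow of $\psi=N^2$ has a common period by homogeneity, and it equals the half-turn at half that period.

Now replace $\psi$ by $f(N^2)\chi$. Here $f'=1$ on $[\delta,1-\delta]$, $f$ is constant near $0$ and vanishes beyond $1-\delta/2$, and $\chi$ is a cutoff in the other coordinates. The resulting element of $\mathcal H$ equals the half-turn outside a set of arbitrarily small measure. This proves the claim.

Let $Q,Q'$ be half-open dyadic subcubes of the same size in one covering cube, adjacent in a fiber direction. Composing the half-turns of $Q\cup Q'$, $Q$ and $Q'$ gives the *swap* $\sigma$ that exchanges $Q$ and $Q'$ by translation. So $\sigma\in\overline{\mathcal H}$.

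An element of $[\langle\sigma\rangle]$ exchanges a Borel subset of $Q$ with its translate. Approximating that subset by dyadic cubes shows that this element is a limit of products of smaller swaps. Let $\Gamma$ be the countable group generated by all swaps. By (T4), $[\Gamma]\subseteq\overline{\mathcal H}$.

**Step 3: Matching.** The group $\Gamma$ preserves each $\pi_a$ and each component $\mathcal C$. A $\Gamma$-invariant Borel set has the same measure in all dyadic subcubes of a given size in a slice, so it is null or conull in that slice. By connectedness, it is null or conull in each $\mathcal C$.

Enumerate $\Gamma=\{\gamma_1,\gamma_2,\dots\}$ and fix $j$. At stage $t$, match each unmatched $x\in A_j$ to $\gamma_tx$ if that is an unmatched point of $B_j$. This produces a bijection $A_j'\to B_j'$. No orbit meets both $A_j\setminus A_j'$ and $B_j\setminus B_j'$, so in each $\mathcal C$ one of these two sets is null. For a.e. $a$ the measure $\pi_a$ is finite, and hence
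$$\pi_a(A_j'\cap\mathcal C)=\pi_a(B_j'\cap\mathcal C)=\min\{\pi_a(A_j\cap\mathcal C),\pi_a(B_j\cap\mathcal C)\}.$$
The complements of $\bigcup_jA_j'$ and $\bigcup_jB_j'$ have equal mass in each component, so the same procedure matches them up to null sets. Together these matchings form an element of $[\Gamma]\subseteq\overline{\mathcal H}$ that maps each $A'_j$ into $B_j$. This proves (ii). ∎

### B.2 Proof of Lemma 2

**Proof Idea.** Suppose a component passes near a point but not very near. At its closest point it then has almost no direction of strong curvature towards that point. For an $m\times m$ GOE matrix this has probability $e^{-cm^2}$, which beats a union bound of size $e^{Cd\log d}$.

Since $C_0$ is large, so are $m$ and $d$. Put $\rho=d^2$. Call $z$ *good* if $\|DG(z)\|\le\rho$ and, for every unit $\lambda\in\mathbb R^k$,
$$\text{some unit } v\in\ker DG(z)\text{ satisfies } v^\top H_\lambda(z)v\ge1.5\sqrt m. \tag{3}$$
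Let $\mathcal B$ be the set of points that are not good. A *cell* is a cube $5\rho(j+[0,1]^d)$ with index $j\in\mathbb Z^d$. It is *bad* if it meets $\mathcal B$.

**Lemma B.1.** Any $n$ pairwise disjoint cells are all bad with probability at most $e^{-10dn}$.

*Proof.* **Step 1: One point.** Fix $c_0>0$ such that the semicircle law on $[-2,2]$ gives $[1.8,2]$ mass greater than $2c_0$. Put $q=\lfloor c_0m\rfloor$. Fix a $d^{-8}$-net of unit vectors in $\mathbb R^k$, of size at most $(3d^8)^d$. Write $A=DG(z_0)$. Say that $z_0$ *passes* if both of the following hold:

- (a) At most $q$ of the $k$ singular values of $A$ are below $1/d$.
- (b) For each $\lambda_0$ in the net, the form $H_{\lambda_0}(z_0)$ restricted to $\ker A$ has at least $q+1$ eigenvalues that are at least $1.6\sqrt m$.

Suppose (a) fails. Then $|A^\top\lambda|\le|\lambda|/d$ on a subspace of dimension $q+1$. Choosing a maximal minor gives a set $J$ of $q+1$ indices and a basis of this subspace that restricts to the standard basis on $J$ and has all entries in $[-1,1]$. So each row of $A$ indexed by $J$ lies within $d^{-1/2}$ of the span of the rows outside $J$. That span has codimension at least $m$. Conditioning on those rows and summing over $J$ bounds the probability by $2^d d^{-m(q+1)/2}$.

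For (b), fix $\lambda_0$ and condition on $A$. The restricted form is an $m\times m$ GOE matrix. With probability at least $1/2$ it has at least $2c_0m$ eigenvalues above $1.8\sqrt m$. By Hoffman–Wielandt, a matrix violating (b) is at Frobenius distance at least $0.2\sqrt{c_0}\,m$ from all such matrices. By Gaussian concentration, a violation has probability at most $e^{-cm^2}$.

Altogether, $z_0$ fails with probability $\beta\le e^{Cd\log d-cm^2}$.

**Step 2: One cell.** For a cell $Q$, let $X_Q$ be the maximum of $|\partial^\alpha G_i|$ over $Q$, all $i$, and $|\alpha|\le3$. Fix a $d^{-8}$-net of $Q$ with at most $d^{12d}$ points. We claim that $Q$ is not bad if $X_Q\le d$ and all its net points pass.

Take $z\in Q$ and a unit $\lambda$, with nearest net points $z_0$ and $\lambda_0$. Bounding operator norms by Frobenius norms gives $\|DG(z)\|\le\rho$ and
$$\|DG(z)-A\|\le d^{-5},\qquad\|H_{\lambda_0}(z_0)\|\le d^3,\qquad\|H_\lambda(z)-H_{\lambda_0}(z_0)\|\le2d^{-4}.$$
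Let $V_1\subseteq\ker A$ be spanned by the eigenvectors in (b). Let $V_2$ be spanned by the right singular vectors of $A$ with singular value at least $1/d$. These spaces are orthogonal, and $\dim(V_1\oplus V_2)\ge k+1$. So $\ker DG(z)$ contains a unit vector $v=v_1+v_2$ with $v_i\in V_i$.

Since $|v_2|/d\le|Av|\le d^{-5}$, we have $|v_2|\le d^{-4}$. Therefore
$$v^\top H_\lambda(z)v\ge1.6\sqrt m\,(1-d^{-8})-3d^{-1}-2d^{-4}\ge1.5\sqrt m .$$
This proves the claim.

**Step 3: Many cells.** Fix a cell. For each cell disjoint from it, take the largest absolute covariance between derivatives of order at most three in the two cells. The sum of these numbers is at most
$$\sum_{r\ge2}(2r+1)^d\,Ce^{-25(r-1)^2d^4/4}\le e^{-d}. \tag{4}$$

Dudley's bound gives $\mathbb EX_Q\le C\sqrt{d\log d}\le d/2$. By (4), the sum of $X_Q$ over $n$ disjoint cells is the supremum of a centred Gaussian process of variance at most $Cn$. By Borell–TIS, all $n$ cells have $X_Q>d$ with probability at most $e^{-cd^2n}$.

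Next choose one net point in each of the $n$ cells. Passing is determined by at most $d^3$ independent standard Gaussians at each point, namely the normalized entries of $DG$ and the $H_{e_i}$. By (4), their joint covariance has absolute off-diagonal row sums at most $Cd^3e^{-d}\le1$, so (T1) applies. Hence all $n$ cells contain a failing net point with probability at most $(d^{12d}\beta^{1/2})^n$.

For large $C_0$, both bounds are at most $e^{-30dn}$. Among $n$ bad cells, at least half are bad for the same one of these two reasons. The total probability is at most $2^{n+1}e^{-15dn}\le e^{-10dn}$. ∎

*Proof of Lemma 2.* **Step 1: The set $\mathcal O$.** Let $\mathcal N=\{z:\operatorname{dist}(z,\mathcal B)\le2\rho\}$. Let $\mathcal O$ be the set of points lying in the convex hull of no component of $\mathcal N$.

Group the bad cells into clusters by joining cells that touch. Different clusters are at least $5\rho$ apart, so each component of $\mathcal N$ lies within $2\rho$ of a single cluster. Alternate cells on a shortest path in a cluster are pairwise disjoint. By Lemma B.1, a given cell starts such a path of $r+1$ cells with probability at most $3^{dr}e^{-5d(r+1)}$. Hence all clusters are a.s. finite.

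Suppose $0\notin\mathcal O$, and let the cluster responsible have sup-norm diameter $r$ in the index lattice. Its indices lie in $[-r-1,r+1]^d$, and it contains a shortest path of $r+1$ cells. Thus
$$\Pr[0\notin\mathcal O]\le\sum_{r\ge0}(2r+3)^d\,3^{dr}e^{-5d(r+1)}\le e^{-d}.$$
The complement of a compact convex set is connected, so no component of $\mathcal N$ separates two points of $\mathcal O$. By (T3), $\mathcal O$ lies in a single component $\Omega$ of $\mathbb R^d\setminus\mathcal N$.

**Step 2: A gap in distances.** Let $\mathcal C$ be a component of $M$. We claim that
$$z\notin\mathcal N\ \text{ and }\ \operatorname{dist}(z,\mathcal C)\le2\rho\quad\Longrightarrow\quad\operatorname{dist}(z,\mathcal C)\le\rho. \tag{5}$$
Let $w$ be a point of $\overline{\mathcal C}$ nearest to $z$. It is good, and it is a local minimizer of $|\cdot-z|^2/2$ on $\overline M$. The Lagrange conditions give $\lambda\in\mathbb R^k$ with
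$$w-z=DG(w)^\top\lambda,\qquad v^\top D^2(\lambda\cdot G)(w)\,v\le1\ \text{ for all unit }v\in\ker DG(w). \tag{6}$$
Moreover, $|\lambda\cdot G(w)|\le1.4\sqrt m\,|\lambda|$ in each of the three possible cases:

- If $w\in M_a$, use the constraint $G^a=0$. Then $\lambda\perp a$, so $\lambda\cdot G(w)=0$.
- If $w$ is on the boundary $Z$ of a page, it is also a local minimizer on $Z$. Use the constraint $G=0$.
- If $M=\{G=b\}$, use that constraint and $|b|\le1.4\sqrt m$.

If $\lambda\ne0$, apply (3) to $\lambda/|\lambda|$. With (6), this gives $0.1\sqrt m\,|\lambda|\le1$. So $|\lambda|\le1$ and $|w-z|\le\|DG(w)\|\le\rho$, proving (5).

**Step 3: Conclusion.** By (5), the set $\{z\in\Omega:\operatorname{dist}(z,\mathcal C)\le\rho\}$ is open and closed in $\Omega$. If $\mathcal C$ meets $\mathcal O$, this set is nonempty and so equals $\Omega$. The closures of all such components therefore meet one fixed closed ball. There are finitely many of them because $\overline M$ is closed and locally connected. ∎

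## C Proof of Theorems

### C.1 Proof of Theorem 1

Apply Lemma 1 to $F=\Phi(\cdot/\ell)$ on the set where it is a submersion. Every $h\in\mathcal H$, extended by the identity, is an admissible MPA.

**Part (a).** Call a component of $M_a$ *giant* if it meets $\mathcal O$. For a.e. $a$, the measure $\nu_a$ has finite intensity by (1), and there are finitely many giant components by Lemma 2.

Choose one of them uniformly at random and restrict $\nu_a$ to it, taking the zero measure if there is none. This is a stationary random measure, so (T2) applies. Each giant component is chosen with positive probability. Hence, a.s., every giant component $\mathcal C$ has a density $\kappa_{\mathcal C}$, and
$$\pi_a(A\cap\ell\mathcal C)=\ell^d\int_{\mathcal C}\mathbf 1_A(\ell z)\,p(\ell z)\,d\nu_a(z)\ \longrightarrow\ \kappa_{\mathcal C}\,\mathbb P_x(A) \tag{7}$$
for all bounded Borel sets $A$ with null boundary.

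The giant components cover $M_a\cap\mathcal O$. Applying (T2) to the ergodic measure $\nu_a|_{\mathcal O}$ gives, a.s.,
$$\int\sum_{\mathcal C\text{ giant}}\kappa_{\mathcal C}\,da\ \ge\ \int\mathbb E\,\nu_a(\mathcal O\cap[0,1]^d)\,da=\Pr[0\in\mathcal O]\ge1-e^{-d}. \tag{8}$$

Fix a realization for which (8) holds and (7) holds for a.e. $a$. Let $g\in\mathcal S_{\rm cyc}$ and $\varepsilon>0$, and put $T=(g^\star)^{-1}\circ g$. Choose disjoint cubes $B_1,\dots,B_J$ of diameter at most $\varepsilon$ and total probability at least $1-\varepsilon$. Put $A_j=T^{-1}B_j$. Since $T$ is a homeomorphism preserving $\mathbb P_x$, each $A_j$ is bounded, has null boundary, and satisfies $\mathbb P_x(A_j)=\mathbb P_x(B_j)$.

By (7), (8) and Fatou's lemma, the right side of Lemma 1(ii) has lower limit at least $(1-\varepsilon)(1-e^{-d})$. So for all small $\ell$, some $h\in\mathcal H$ satisfies $|h-T|\le\varepsilon$ outside a set of probability at most $e^{-d}+2\varepsilon$. Then $g^\star\circ h\in\mathcal S_\ell$ and
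$$\Delta(g^\star\circ h,\,g)\le e^{-d}+(L+2)\varepsilon .$$
Let $\varepsilon\to0$.

**Part (b).** Almost every point lies on a regular page. By stationarity, so does $x/\ell$ a.s. With probability at least $1-2e^{-d}$, both $x/\ell$ and $x'/\ell$ lie in $\mathcal O$. By Lemma 2, the component through $x/\ell$ then contains a point $z$ with $|z-x'/\ell|\le2d^2$. Lemma 1(i) gives $h\in\mathcal H$ with $h(x)=\ell z$. Take $\hat g=g^\star\circ h$. ∎

### C.2 Proof of Theorem 2

**Proof Idea.** For $I=d$, the pages are unions of short curves. These curves have distinct masses, so an admissible MPA cannot permute them.

The posterior built from the first $d$ fields is a.e. a function of the full posterior, so it suffices to treat $I=d$. We work in the coordinate $z=x/\ell$. An admissible MPA $h$ then preserves $\mu=p(\ell z)\,dz$ and, a.e., the map $\eta=(\Phi_i^2)_i$. Let $R(z)$ be the diameter of the page component through $z$.

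**Step 1: Components are short.** Fix $a$ and condition on $G^a$. Its zero set is a.s. a one-dimensional manifold, and the field $f=a\cdot G$ is independent of it. The page $M_a$ is the part of this manifold where $f>0$.

Take $z$ on the manifold. If $z\in M_a$ and $R(z)>4n$, then $f>0$ along one of the at most two arcs that run from $z$ until they first reach distance $2n$. On such an arc choose points $z_1,\dots,z_n$ with $|z_j-z|=2j$. Then $|z_i-z_j|\ge2|i-j|$, so the covariance of $(f(z_j))_j$ is at most $2\,\mathrm{Id}$. By (T1), all these values are positive with probability at most $2^{-n/2}$.

By (2) and Cauchy–Schwarz,
$$\mathbb E\,\nu_a([0,1]^d\cap\{R>4n\})\le C_d\,2^{-n/4}\,\mathbb E\,\gamma_a([0,1]^d).$$
Also by (2), $\mathbb E\gamma_a([0,1]^d)$ is a constant multiple of $\mathbb E\nu_a([0,1]^d)$. Integrating over $a$ and using (1) gives $\Pr[R(0)>4n]\le C_d2^{-n/4}$. Hence $\mathbb ER(0)^2\le C_d$.

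**Step 2: Masses are distinct.** For $a$ with positive coordinates, let $F_a$ be the union of the $2^d$ pages obtained by changing signs in $a$. Let $\bar\nu_a$ be the sum of their measures. The set $F_a$ is a fiber of $\eta$, and its components are those of its pages. By Step 1 and (1), for a.e. $a$ these components are a.s. bounded, with finite positive $\bar\nu_a$-measure.

Translate $G$ by $\tau$. The difference between the $\mu$-weighted masses of two distinct components $\mathcal C,\mathcal C'$ becomes
$$\int p(\ell(z+\tau))\,d\big(\bar\nu_a|_{\mathcal C}-\bar\nu_a|_{\mathcal C'}\big)(z).$$
This is real-analytic in $\tau$. It is not identically zero, because the Fourier transform of $p$ does not vanish near $0$ and that of the signed measure is a nonzero entire function. So it vanishes only on a null set of $\tau$. There are countably many pairs of components. By stationarity and Fubini's theorem, a.s. for a.e. $a$ no two components of $F_a$ have the same mass.

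**Step 3: Components are preserved.** By continuity, $\eta\circ h=\eta$ everywhere off $Z\cup h^{-1}Z$. Near a point of $Z$, the field $G$ is a local diffeomorphism, so $\eta$ has no limit there. Therefore $h(Z)\subseteq Z$, and the same holds for $h^{-1}$. It follows that $h$ permutes the components of every $F_a$.

By uniqueness of the disintegration of $\mu$ over $\eta$, the map $h$ preserves $p(\ell\,\cdot)\bar\nu_a$ for a.e. $a$. By Step 2, it maps each component of such an $F_a$ to itself. Thus $|h(z)-z|\le R(z)$ a.e. The error bound follows with $W=\int R(x/\ell)^2\,d\mathbb P_x(x)$.

**Step 4: Exact identifiability fails.** Consider the model function $(1,\,z_1^2+z_2^2,\,z_3,\dots,z_d)$, and let $\theta$ be the polar angle in the $(z_1,z_2)$-plane. For this function, $(\theta,G_2/G_1,\dots,G_d/G_1)$ are coordinates on a solid torus around the unit circle. This persists, on a smaller torus, under small $C^1$ perturbations.

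The Cameron–Martin space of each field contains all polynomials times $e^{-|z|^2/2}$. So $G$ has full support in $C^1$ on any ball. By ergodicity, such a solid torus a.s. occurs somewhere. In its coordinates $(\theta,t)$, the map $\Phi$ depends only on $t$.

Let $\varrho(\theta,t)$ be the density of $\mu$ in these coordinates, and let $\chi(t)$ be a bump function. The flow of $\chi\varrho^{-1}\partial_\theta$ preserves $\mu$ and $\Phi$, and it is not the identity. ∎

### C.3 Proof of Theorem 3

Here $m=d-k\ge d/2$, so Lemma 2 applies for large $d$. Apply Lemma 1 to $F=G(\cdot/\ell)$ on the set where it is a submersion. Every element of $\mathcal H$ is admissible, whatever $\Psi$ is.

Repeat the proof of Theorem 1(a), with the level sets $\{G=b\}$ for $|b|\le1.4\sqrt m$ and their coarea measures in place of the pages. The only change is that the lower bound in (8) becomes
$$\Pr\big[0\in\mathcal O,\ |G(0)|\le1.4\sqrt m\big].$$
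Since $\mathbb E|G(0)|\le\sqrt k\le\sqrt m$, Gaussian concentration shows that this is at least $1-e^{-d}-e^{-0.08m}\ge1-2e^{-d/25}$. ∎
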